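# Universality of the Dual Polyhedron to the Chordal Graph Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Structural learning of decomposable models amounts to linear optimization over the *chordal graph polytope*. All facets of this polytope but one are given by vertices of a *dual polyhedron*, whose points are set functions. Studený, Cussens and Kratochvíl showed that these vertices need not be zero-one vectors. We prove that the dual polyhedron is universal: every rational polytope is affinely isomorphic to one of its faces. For a polytope in the unit cube given by a linear system of size $L$, graphs with $\log_2L+O(\log\log L)$ nodes suffice, and the leading term is optimal. Universality begins exactly at sets with three elements. A vertex equal to one on all sets with more than two elements is a zero-one vector. If sets with three elements are left free, we obtain every polytope in the unit cube whose inequalities are recognized by a nondeterministic circuit, with a number of nodes polynomial in the size of the circuit. It follows that recognizing facet-defining inequalities of this restricted kind is $\mathrm{D^P}$-complete.

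**Keywords:** Learning decomposable models; chordal graph polytope; dual polyhedron; facet-defining inequalities; universality.

## 1. Introduction

Decomposable models are the graphical models assigned to chordal graphs (Lauritzen, 1996). The integer linear programming approach to learning them encodes a chordal graph over a set $N$ of $n$ nodes by its *characteristic imset* (Hemmecke et al., 2012). The usual scores are affine functions of this zero-one vector. The convex hull of these vectors is the *chordal graph polytope* $D_N$ (Lindner, 2012; Studený and Cussens, 2016). Its facets are the strongest cutting planes available, and describing them is the basic theoretical problem of the approach.

Studený and Cussens (2017) proved that the *clutter inequalities* define facets, and conjectured that together with one lower bound they describe $D_N$. Studený, Cussens and Kratochvíl (2020, 2021) introduced a *dual polyhedron* $\mathsf P_N$, whose vertices yield all facets other than the lower bound. The clutter inequalities come from its zero-one vertices. There are no other vertices for $n\le5$, but for $n=6$ a vector with components $0,\frac12,1$ refutes the conjecture.

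That counter-example leaves room for a repair. It is half-integral and has a simple shape. Moreover, a linear function can be optimized over $D_N$ in $O(4^n)$ steps (Kangas et al., 2014), which is polynomial in the dimension. One might therefore expect a few further classes of inequalities to complete the list.

The main result of this paper is that the missing facets are as complicated as the vertices of arbitrary rational polytopes. Every polytope in the unit cube given by an integer linear system of size $L$ is a one-to-one coordinate projection of a face of $\mathsf P_N$, already for $n=\log_2L+O(\log\log L)$. In particular, any rational numbers from $[0,1]$ appear together as components of a vertex, and denominators reach $2^{2^n/n^{O(1)}}$.

We also locate where this behaviour starts. Say that $\lambda\in\mathsf P_N$ has *order* $k$ if $\lambda(T)=1$ for all $|T|>k$. In order two the original conjecture is true. In order three we obtain, on polynomially many nodes, even polytopes with exponentially many inequalities, provided that a small nondeterministic circuit recognizes these inequalities. Thus the whole facet structure of, say, the cut polytope or the travelling salesman polytope reappears among the facets of order three.

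Universality theorems are known for other polytopes. Every zero-one polytope is isomorphic to a face of an asymmetric travelling salesman polytope (Billera and Sarangarajan, 1996). Those whose vertices are recognizable in NP are images of faces of cut polytopes of polynomial dimension (Maksimenko, 2012). Every rational polytope is isomorphic to a three-way transportation polytope (De Loera and Onn, 2006) and is, up to scale, a projection of a face of a local marginal polytope (Průša and Werner, 2015). These results concern faces of the polytopes themselves, whereas ours concern the valid inequalities of a zero-one polytope. The closest hardness result is the NP-hardness of learning with cliques of size three (Srebro, 2001).

Our construction grows out of Example 3 of Studený et al. (2020). We take from it two nodes of value $\frac12$ and a chain of sets that no junction tree can follow. Reducing linear systems to additions by binary expansion is a standard device (Itai, 1978; De Loera and Onn, 2006; Průša and Werner, 2015). We also use the routing theorem of Beneš (1964), the superimposed codes of Kautz and Singleton (1964), and the encoding of satisfiability by paths avoiding forbidden pairs (Gabow et al., 1976).

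### 1.1 Content of this paper

Section 2 fixes the notation. Section 3 gives a complete description of a large class of faces of the dual polyhedron. The two universality theorems and their consequences are in Section 4, and the theorems are proved in Appendices A and B. Section 5 concludes.

## 2. Basic concepts

Let $N$ be a set of $n\ge2$ *nodes* and $\mathcal P(N)$ its power set. We write $T-i$ for $T\setminus\{i\}$ and $ab$ for $\{a,b\}$.

### 2.1 Chordal graphs and their costs

The *cliques* of a graph are its maximal complete sets. A graph $G$ over $N$ is chordal iff its cliques can be arranged in a *junction tree*, that is, a tree in which the cliques containing any given node form a subtree (Cowell et al., 1999, Theorem 4.6). Intersections of adjacent cliques are called *separators*; they may be empty. The *cost* of $G$ under $\lambda\in\mathbb R^{\mathcal P(N)}$ is

$$\lambda[G]:=\sum_{C\text{ clique}}\lambda(C)-\sum_{C,C'\text{ adjacent}}\lambda(C\cap C').$$

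It does not depend on the junction tree. The same formula defines the cost of a subtree. If $\lambda$ is non-decreasing, deleting a leaf cannot increase the cost, so

$$\text{a tree costs at least as much as any of its subtrees.}\tag{1}$$

### 2.2 The polytope and its dual polyhedron

The characteristic imset $\mathsf c_G$ has a component for each non-empty $S\subseteq N$, equal to 1 if $S$ is complete in $G$ and to 0 otherwise. The polytope $D_N$ is the convex hull of these vectors over all chordal graphs. Its affine hull is given by $\mathsf c(\{i\})=1$, $i\in N$. We denote the complete graph by $H$.

For $\lambda$ with $\lambda(\emptyset)=0$ put $\kappa_\lambda(S):=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\lambda(T)$. Then $\lambda[G]=\sum_{S\ne\emptyset}\kappa_\lambda(S)\,\mathsf c_G(S)$. The *inequality of* $\lambda$ is

$$\sum_{\emptyset\neq S\subseteq N}\kappa_\lambda(S)\cdot\mathsf c(S)\ge1 .$$

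The dual polyhedron $\mathsf P_N$ consists of the vectors $\lambda$ such that $\lambda(\emptyset)=0$, $\lambda(N)=1$, $\lambda(N-i)\le1$ for $i\in N$, and $\lambda[G]\ge1$ for all chordal $G$.

These facts and the following ones are from Studený et al. (2020, Section 2, Lemma 4 and Theorem 5). Every $\lambda\in\mathsf P_N$ is non-decreasing. The zero-one vectors in $\mathsf P_N$ are the indicators of those systems of non-empty sets that are closed under supersets and contain a singleton. Their inequalities are the clutter inequalities. Within its affine hull, $D_N$ is defined by $\mathsf c(N)\ge0$ and the inequalities of the vertices of $\mathsf P_N$.

We work in the face $\mathsf P'_N$ of $\mathsf P_N$ given by $\lambda(N-i)=1$ for all $i$. The next lemma restates the known duality in the form we need.

**Lemma 1 (faces and facets)** *The non-empty faces of $\mathsf P'_N$ are in inclusion-reversing bijection with the proper faces of $D_N$ containing $\mathsf c_H$. In particular, the inequality of $\lambda\in\mathsf P'_N$ is facet-defining iff $\lambda$ is a vertex, and different vertices give different facets.*

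**Proof** Let $\mathsf L$ be the cone of vectors $\lambda$ with $\lambda(\emptyset)=0$ and $\lambda[G]\ge\lambda(N)$ for all chordal $G$. The map $\lambda\mapsto\kappa_\lambda$ is a linear bijection and $\lambda[H]=\lambda(N)$. Hence $\mathsf L$ is the normal cone of $D_N$ at $\mathsf c_H$.

Its lineality space is spanned by the indicators of the systems $\{T:i\in T\}$, which correspond to the components $\mathsf c(\{i\})$. The equations $\lambda(N-i)=\lambda(N)$ define a complement of this space. For $i\in T\ne N$, let $G_{T,i}$ be the graph with cliques $T$ and $N-i$. On the complement,

$$\lambda[G_{T,i}]-\lambda(N)=\lambda(T)-\lambda(T-i).\tag{2}$$

So the vectors of $\mathsf L$ in the complement are non-decreasing, and the non-zero ones have $\lambda(N)>0$. Therefore $\mathsf P'_N$ is a cross-section of the normal cone modulo its lineality space, which gives the claim. ∎

A face has *order* $k$ if all its vectors have order $k$.

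### 2.3 Descriptions of polytopes

**Definition 2 (occurrence)** A polytope $Q\subseteq[0,1]^d$ *occurs in* $\mathsf P_N$ if there are a face $\mathsf F$ of $\mathsf P'_N$ and sets $T_1,\dots,T_d\subseteq N$ such that $\lambda\mapsto(\lambda(T_1),\dots,\lambda(T_d))$ maps $\mathsf F$ bijectively onto $Q$.

In this case $\mathsf F$ and $Q$ are affinely isomorphic. By Lemma 1, the vertices of $Q$ then correspond to the facets of $D_N$ containing a certain face. We allow $Q$ to be empty.

An *explicit description* has the form $Q=\{q\in[0,1]^d:Aq\le b\}$ with integral $A$ and $b$. Its *size* is $d$ plus the total number of binary digits in the non-zero entries of $A$ and $b$.

A *circuit description* of size $s$ is a Boolean circuit with at most $s$ inputs and gates in total, the gates having fan-in at most two. Some inputs encode an integer vector $(a_0,\dots,a_d)$ in two's complement notation, and the others form a witness. The polytope described consists of those $q\in[0,1]^d$ that satisfy $a_0+\sum_ja_jq_j\ge0$ for every vector accepted with some witness.

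## 3. Faces given by networks

**Definition 3 (network, realization, track)** A *network* is a simple graph without isolated vertices, with two non-adjacent *terminals* $e$ and $f$. Its vertices are called *sites*. Each edge is either an *arc* $u\to v$ or an undirected *tie*. Paths may traverse arcs in either direction.

A *height function* assigns a number $x(v)\in[0,1]$ to each site so that $x(u)\le x(v)$ for arcs $u\to v$, $x(u)=x(v)$ for ties $uv$, and $x(e)+x(f)=1$. The *variation* of a path $v_0,\dots,v_p$ is $\sum_j|x(v_j)-x(v_{j-1})|$.

A *realization* in a set $N\ni e,f$ assigns a *joint* $J_v\subseteq N$ to each site $v$, and the *link* $J_u\cup J_v$ to each edge $uv$, subject to two conditions.

- (R1) $J_e=\{e\}$, $J_f=\{f\}$, all other joints have at least two elements, and $J_u\not\subseteq J_v$ for $u\ne v$.
- (R2) The link of $uv$ contains no joint except $J_u$ and $J_v$, and it has at most $n-2$ elements.

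A *track* is a path from $e$ to $f$ such that, for every node $i\in N$, the links of the path containing $i$ are consecutive.

Adding unused nodes to $N$ preserves a realization and its tracks. Call $T\subseteq N$ *small* if $|T|\le1$ or $T$ is contained in a link. For a height function $x$ define

$$\lambda_x(T):=\begin{cases}\max\{x(v):J_v\subseteq T\}&\text{if $T$ is small, where }\max\emptyset:=0,\\ 1&\text{otherwise.}\end{cases}\tag{3}$$

**Lemma 4 (the face of a network)** *Fix a realized network. The map $x\mapsto\lambda_x$ is affine and $\lambda_x(J_v)=x(v)$. One has $\lambda_x\in\mathsf P_N$ iff every track has variation at least 1. The vectors $\lambda_x$ with this property form a face of $\mathsf P'_N$. Requiring some tracks to have variation exactly 1, and some sites to have height 1, again gives a face.*

**Proof** A small set contains at most two joints. If it contains two, their sites are adjacent and the set is their link. So the maximum in (3) is attained at a site that does not depend on $x$, and the map is affine. Clearly $\lambda_x$ is non-decreasing, $\lambda_x(\emptyset)=0$ and $\lambda_x(J_v)=x(v)$. By (R2), $\lambda_x(N-i)=\lambda_x(N)=1$.

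A vector $\lambda\in\mathsf P'_N$ has the form $\lambda_x$ iff it satisfies the following equations:

- $\lambda(T)=\lambda(N)$ if $T$ is not small;
- $\lambda(T)=\lambda(\emptyset)$ if $T$ is small and contains no joint;
- $\lambda(T)=\lambda(J_v)$ if $T$ is small and $J_v$ is its only joint, or if $T$ is the link of an arc $u\to v$ or of a tie $uv$;
- $\lambda[G]=1$ for the graph $G$ without edges.

Given the others, the last equation says $\lambda(e)+\lambda(f)=1$. Each equation turns an inequality valid on $\mathsf P'_N$ into an equality, so together they define a face.

We will use that $\max\{\alpha,\beta\}=\frac12(\alpha+\beta+|\alpha-\beta|)$. For any sequence of sites $w_0=e,w_1,\dots,w_{p+1}=f$, this gives

$$\sum_{j=0}^{p}\max\{x(w_j),x(w_{j+1})\}-\sum_{j=1}^{p}x(w_j)=\frac12+\frac12\sum_{j=0}^{p}|x(w_{j+1})-x(w_j)|.\tag{4}$$

Consider a track. Its links are pairwise incomparable. Together with the singletons of the nodes they miss, they are the cliques of a chordal graph $G$: a junction tree lists the links in order and then the singletons. The singletons have value 0. The intersection of two consecutive links contains just the joint of their common site. Hence $\lambda_x[G]$ is the left side of (4), and $\lambda_x[G]\ge1$ says exactly that the track has variation at least 1. This proves necessity. It also proves the last claim, because $\lambda(J_v)\le1$ is valid as well.

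For sufficiency, assume that all tracks have variation at least 1, and take a junction tree of any chordal graph $G$. If some clique is not small, then $\lambda_x[G]\ge1$ by (1). So let all cliques be small. None of them contains both terminals. Take a path $C_0,\dots,C_p$ in the tree with $e$ only in $C_0$ and $f$ only in $C_p$, and put $S_j:=C_{j-1}\cap C_j$. By (1), it is enough to show that this path costs at least 1.

If some $S_j$ contains no joint, then $\lambda_x(S_j)=0$. Applying (1) to the two parts of the path bounds its cost from below by $\lambda_x(C_0)+\lambda_x(C_p)\ge x(e)+x(f)=1$.

Otherwise each $S_j$ contains exactly one joint $J_{w_j}$, since a link is never a proper subset of a small set. Put $w_0:=e$ and $w_{p+1}:=f$. Then $C_j\supseteq J_{w_j}\cup J_{w_{j+1}}$, so the cost of the path is at least the left side of (4).

If $w_j\ne w_{j+1}$, these sites are adjacent and $C_j$ is their link. If $w_j=w_l$ for some $j<l$, the joint of this site lies in all separators between $S_j$ and $S_l$, so $w_j=\dots=w_l$. Deleting repetitions therefore leaves a path from $e$ to $f$ in the network. Its links form a subsequence of $C_0,\dots,C_p$, so by the junction tree property it is a track. The right side of (4) is thus at least 1. ∎

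**Example 1** Let $N=\{a,b,c,d,e,f\}$. Take a path of ties with joints $e,\ ab,\ bd,\ cd,\ ac,\ f$. Its links are $abe,\ abd,\ bcd,\ acd,\ acf$. There is no track, because $a$ lies in $abd$ and $acd$ but not in $bcd$. The only height function is the constant $\frac12$. By Lemma 4, the corresponding half-integral vector is a vertex of $\mathsf P'_N$. It is a variant of the counter-example of Studený et al. (2020).

The example shows that a path of ties can force two heights to be equal without creating a track. We use such paths as wires.

## 4. Universality of the dual polyhedron

The main result is proved in Appendix A.

**Theorem 5 (universality)** *There is an absolute constant $C$ with the following property. If $Q\subseteq[0,1]^d$ has an explicit description of size $L\ge4$, then $Q$ occurs in $\mathsf P_N$ whenever*

$$n\ \ge\ \log_2L+C\log_2\log_2L .$$

Every rational polytope can be moved into a unit cube by a rational affine isomorphism. So, up to affine isomorphism, the faces of the dual polyhedra are exactly the rational polytopes. The leading term is optimal: the cube $[0,1]^d$ has size $L=d$ and requires $2^n>d$.

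The second theorem is proved in Appendix B.

**Theorem 6 (universality in order three)** *There is an absolute constant $C$ with the following property. If $Q\subseteq[0,1]^d$ has a circuit description of size $s\ge2$, then $Q$ occurs in $\mathsf P_N$ as a face of order three whenever $n\ge Cs^2\log_2s$.*

*Conversely, for $n\ge5$, every face of order three, written in the components with $1\le|T|\le3$, has a circuit description of size polynomial in $n$.*

The order cannot be lowered. The argument below is in the spirit of the description of the forest polytope by Edmonds (1971).

**Proposition 7 (order two)** *Every vertex of $\mathsf P_N$ of order two is a zero-one vector.*

**Proof** Let $\lambda\in\mathsf P_N$ have order two. Put $w(uv):=\max\{0,\lambda(u)+\lambda(v)-\lambda(uv)\}$. By monotonicity, $w(uv)\le\min\{\lambda(u),\lambda(v)\}$. Take a rooted spanning tree on $N$ of maximum weight.

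Treating parents before children, choose for each node $v$ an injective piecewise translation $\phi_v:[0,\lambda(v))\to[0,1)$. If $v$ has a parent $u$, let $\phi_v=\phi_u$ on $[0,w(uv))$. On the rest of its domain, let $\phi_v$ take values not yet used by any map, for as long as such values exist. Let $I_v$ be the image of $\phi_v$.

The union of the sets $I_v$ has length $\min\{1,\sum_v\lambda(v)-\sum_{uv\in\text{tree}}w(uv)\}$. The second term is the cost of the forest of tree edges with positive weight, so it is at least 1. Thus the sets $I_v$ cover $[0,1)$.

For any two nodes $u,v$, every edge on the tree path between them has weight at least $w(uv)$. So $\phi_u=\phi_v$ on $[0,w(uv))$, and $I_u\cup I_v$ has length at most $\lambda(uv)$. Enlarge it to a set $I_{uv}$ of length $\lambda(uv)$. Put $I_\emptyset:=\emptyset$, and $I_T:=[0,1)$ for $|T|\ge3$.

For each $\omega\in[0,1)$, the indicator of $\{T:\omega\in I_T\}$ is a zero-one vector in $\mathsf P_N$, and $\lambda$ is the mean of these vectors. If $\lambda$ is a vertex, it equals one of them. ∎

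We now draw four consequences.

**Corollary 8 (coefficients)** *Every rational vector in $[0,1]^d$ is formed by $d$ components of a vertex of $\mathsf P'_N$, for all large $n$. For large $n$, the largest denominator $\Delta_n$ of a component of a vertex of $\mathsf P'_N$ satisfies*

$$2^n/n^{O(1)}\ \le\ \log_2\Delta_n\ \le\ 2^n\log_2(2n).$$

**Proof** Apply Theorem 5 to a single point. The point $2^{-r}$ has a description of size $O(r)$, which gives the lower bound. A vertex solves a non-singular integral system of at most $2^n$ equations, each with absolute row sum at most $2n$. Cramer's rule and Hadamard's inequality give the upper bound. ∎

**Corollary 9 (zero-one polytopes)** *Let $V\subseteq\{0,1\}^d$, $|V|\ge2$, be the set accepted by a nondeterministic circuit of size $s$. For some $n$ polynomial in $s$, a polar of $\mathrm{conv}(V)$ is affinely isomorphic to a face of $\mathsf P'_N$ of order three. Thus the facets of $\mathrm{conv}(V)$ correspond bijectively to the facets of $D_N$ containing a certain face.*

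**Proof** By turning some coordinates into witness bits, we may assume that $\mathrm{conv}(V)$ has full dimension $d$. Let $o$ be the barycentre of a $d$-simplex with vertices in $V$. The polar $\{a:a\cdot(v-o)\le1\text{ for all }v\in V\}$ lies in the polar of the simplex. By Cramer's rule it therefore lies in $[-B,B]^d$, for an integer $B$ with polynomially many digits.

Substitute $a_j=B(2q_j-1)$ and multiply each inequality by $d+1$. The resulting integral inequalities are recognized by a circuit of polynomial size that guesses $v$ and its witness. Apply Theorem 6 and Lemma 1. ∎

The class $\mathrm{D^P}$ consists of the intersections of a language in NP with a language in coNP. Deciding whether one formula is satisfiable and a second one is not is complete for this class (Papadimitriou and Yannakakis, 1984).

**Corollary 10 (recognizing facets)** *Given $n\ge5$ and rational values $\lambda(T)$ for $1\le|T|\le3$, put $\lambda(\emptyset):=0$ and $\lambda(T):=1$ for $|T|>3$. It is $\mathrm{D^P}$-complete to decide whether the inequality of $\lambda$ is facet-defining for $D_N$. In particular, these facets have no polynomially checkable certificates unless $\mathrm{NP}=\mathrm{coNP}$.*

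**Proof** By Lemma 1, the answer is positive iff two conditions hold. The first is that $\lambda[G]\ge1$ for all chordal $G$, which is in coNP. The second is that the equations $\lambda[G]=1$ satisfied by $\lambda$ determine the $O(n^3)$ free components, which is in NP.

Given formulas $\varphi$ and $\psi$, build a circuit for $d=1$. It accepts $1-2q\ge0$ with any witness satisfying $\varphi$, and $1-4q\ge0$ with any witness satisfying $\psi$. The point $q=\frac12$ is a vertex of the resulting polytope $Q$ iff $\varphi$ is satisfiable and $\psi$ is not. Appendix B.2 computes in polynomial time a vector $\lambda^q$ of order three that is a vertex of $\mathsf P'_N$ iff $q$ is a vertex of $Q$. ∎

**Corollary 11 (recognizing boundary points)** *From an explicit description of $Q\subseteq[0,1]^d$ of size $L\ge4$, given by its non-zero entries, one can compute in time $L\cdot(\log L)^{O(1)}$ a set $N$ and a point of $D_N$ that lies on the relative boundary of $D_N$ iff $Q\ne\emptyset$.*

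**Proof** The construction in Appendix A takes this much time and gives $2^n\le L(\log L)^{O(1)}$. The small sets and their joints are found by sweeping the power set, so the equations of the face $\mathsf F$ can be listed in time $2^nn^{O(1)}$.

Each equation has the form $\lambda[G]=1$, or $\lambda(T)=\lambda(T')$ with $T\subseteq T'$. By monotonicity and (2), an equation of the second kind is equivalent on $\mathsf P'_N$ to at most $n$ equations of the first kind. So $\mathsf F=\{\lambda\in\mathsf P'_N:\lambda[G]=1\text{ for }G\in\mathcal G\}$ for an explicit list $\mathcal G$ of $2^nn^{O(1)}$ graphs.

Let $\mathsf c$ be the mean of the vectors $\mathsf c_G$ over $\mathcal G\cup\{H\}$. It is computed by summing clique and separator counts over supersets, again in time $2^nn^{O(1)}$. The point $\mathsf c$ lies on the relative boundary iff all these vectors lie in a common proper face. By Lemma 1, this happens iff $\mathsf F\ne\emptyset$. ∎

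## 5. Conclusion

The chordal graph conjecture holds for vertices of order two, and it fails in a strong sense from order three on. A complete list of facets would have to contain the vertices of every rational polytope. This remains so in order three, where it would also contain, at polynomial cost, the facets of every zero-one polytope with vertices recognizable in NP.

Our inequalities are facets of the full polytope $D_N$. We do not claim that they remain facet-defining when the clique size is bounded. The results also say nothing about how often such facets are needed for scores computed from real data.

## Appendix A. Proof of Theorem 5

### A.1 Addition systems

An *addition system* has variables $y_1,\dots,y_r$ and equations $y_a+y_b=y_c$, where $a,b,c$ need not be distinct. We require that $y_2+y_2=y_1$ is one of the equations and that every variable occurs in an equation. A *solution* is a vector $y\in[0,1]^r$ that satisfies the equations and $y_1=1$, and in which every variable used as a summand is at most $\frac12$.

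**Lemma 12 (normal form)** *For an explicit description of $Q$ of size $L\ge4$, there is an addition system with $O(L\log L)$ equations whose solutions are mapped bijectively onto $Q$ by projection to $d$ of the variables.*

**Proof** Start with $y_2+y_2=y_1$ and with $y_3+y_3=y_3$, which provides the constant 0. Introduce $q_1,\dots,q_d$ by equations $q_j'+q_j'=q_j$, and write $q_0$ for $y_1$. For existing variables $u,v$, the equations

$$u'+u'=u,\qquad v'+v'=v,\qquad u'+v'=w$$

in new variables define the mean $w$ of $u$ and $v$. They impose no restriction on $u,v\in[0,1]$.

Rewrite a non-zero row of $Aq\le b$ as $\sum_{j=0}^d\alpha_jq_j\le\sum_{j=0}^d\beta_jq_j$ with non-negative integer coefficients. Let $\ell$ be the number of digits of the longest coefficient, and put $D:=\lceil\log_2(d+1)\rceil$.

For $0\le i<\ell$, let $\sigma_i$ be $2^{-D}$ times the sum of those $q_j$ for which digit $i$ of $\alpha_j$ is 1. It is computed by a binary tree of means of depth $D$, with empty subtrees replaced by the constant 0. This takes at most $D$ means for each digit 1. The recursion $u_0:=0$, $u_{i+1}:=(u_i+\sigma_i)/2$ then gives

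$$u:=u_\ell=2^{-D-\ell}\sum_j\alpha_jq_j .$$

Compute $v:=2^{-D-\ell}\sum_j\beta_jq_j$ in the same way. Finally add $u'+u'=u$, $v'+v'=v$ and $u'+w=v'$ with new variables $u',v',w$. These equations are solvable within the bounds iff $u\le v$.

Do this for all rows. Every variable is determined by $q$, and there are $O(LD)$ equations. ∎

### A.2 The network of an addition system

For each equation $y_a+y_b=y_c$, introduce a *gate*. It has three new sites $\mathsf a,\mathsf b,\mathsf c$, called *slots* of the variables $y_a,y_b,y_c$, and the arcs

$$e\leftarrow\mathsf a\to\mathsf c\leftarrow\mathsf b\to f .$$

List the slots of each variable in some order. Join each slot to the next by a *wire*, which is a path of ties with new inner sites.

Suppose that this network is realized so that no track contains a whole wire. Inner sites of wires have degree two, so a track then uses no edge of a wire. It must be one of the gate paths $e,\mathsf a,\mathsf c,\mathsf b,f$.

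Conversely, every gate path is a track. The nodes of $J_{\mathsf a}$, $J_{\mathsf c}$ and $J_{\mathsf b}$ lie in its links number $\{1,2\}$, $\{2,3\}$ and $\{3,4\}$ respectively, and every union of these index sets is an interval. Its variation is

$$1+2\bigl(x(\mathsf c)-x(\mathsf a)-x(\mathsf b)\bigr).$$

Take the face from Lemma 4 on which all gate paths have variation 1 and a slot of $y_1$ has height 1. The wires give all slots of a variable a common height, and these heights satisfy the equations. In particular $y_2=\frac12$. The gate of $y_2+y_2=y_1$ gives $x(e),x(f)\ge\frac12$, so $x(e)=x(f)=\frac12$.

The arcs into the terminals now say that summands are at most $\frac12$. The other arcs follow from the equations and non-negativity. Hence the points of this face correspond bijectively to the solutions of the addition system, and each variable is the component of $\lambda$ at the joint of one of its slots.

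### A.3 A realization on few nodes

Let there be $g$ gates, and put $m:=\max\{2,\lceil\log_2g\rceil\}$. An *address* is a subset of $\{1,\dots,m\}$. The distance between two addresses is the size of their symmetric difference. Give different addresses to the gates, and let each slot have the address of its gate.

We use the following theorem (Beneš, 1964; Waksman, 1968). *For every permutation $\pi$ of the addresses there are permutations $\pi_0=\mathrm{id},\pi_1,\dots,\pi_{2m}=\pi$ such that $\pi_{j-1}(U)$ and $\pi_j(U)$ have distance at most 1 for all $j$ and $U$. They can be found in time $2^mm^{O(1)}$.*

Divide the wires into nine groups according to the types ($\mathsf a$, $\mathsf b$ or $\mathsf c$) of their first and last slots. Within a group, the map from the first address to the last one is a partial injection. Extend it to a permutation and apply the theorem. A wire of the group that starts at address $U$ gets inner sites $w_0,\dots,w_{2m}$ with addresses $\pi_0(U),\dots,\pi_{2m}(U)$.

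Adjacent non-terminal sites now have addresses at distance at most 1, and each address belongs to at most $3+9(2m+1)$ sites. Colour the non-terminal sites greedily with $O(m^3)$ colours, so that different sites with addresses at distance at most 2 get different colours. The *label* of a site consists of its colour and the cardinality of its address. There are $O(m^4)$ labels.

Choose $\ell\ge2$ with $\ell=O(\log m)$ so that there are at most $2^\ell$ labels. Consider words of length $\ell$ over 16 letters. A given word agrees in at least $\ell/2$ positions with at most $2^\ell16^{\ell/2}=8^\ell$ words. So we can greedily assign words to the labels so that any two agree in fewer than $\ell/2$ positions. Regard a word as an $\ell$-element subset of the $16\ell$ pairs (position, letter). Then no assigned word is contained in the union of two others.

Let $N$ consist of $1,\dots,m$, the $16\ell$ pairs, and three further nodes $e,f,z$. The joint of a non-terminal site is the union of its address and the word of its label. To the joints of the sites $w_0$ and $w_3$ on every wire we also add $z$.

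To check (R1) and (R2), let $u,v$ be equal or adjacent non-terminal sites with addresses $U,V$, and suppose $J_w\subseteq J_u\cup J_v$. Then $w$ is not a terminal, and it has the label of one of the two sites, say of $u$. Its address is a subset of $U\cup V$ of cardinality $|U|$, and $|U\cup V|\le|U|+1$. So its distance from $U$ is at most 2. Since $w$ and $u$ have the same colour, $w=u$.

The case $u=v$ gives (R1), and it also covers the links at the terminals. Every link misses at least $14\ell$ nodes, so (R2) holds.

No track contains a wire: $z$ lies in the links of $w_0w_1$ and $w_2w_3$, but not in that of $w_1w_2$. So Section A.2 applies. With the system of Lemma 12, it shows that $Q$ occurs in $\mathsf P_N$, where

$$n=m+16\ell+3=\log_2L+O(\log\log L).$$

Larger values of $n$ are reached by adding unused nodes. All steps of the construction take time $L(\log L)^{O(1)}$. ∎

## Appendix B. Proof of Theorem 6

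### B.1 A realization by triples

In this appendix we first allow parallel edges between non-terminal sites. We also prescribe *conflicts*, which are pairs of edges not incident with the terminals. An edge in conflict with itself is called *blocked*. A path is *admissible* if it does not contain both edges of any conflict. To *subdivide* an edge means to replace it by a path consisting of one edge of the same kind and direction, followed by ties. This preserves height functions and variations.

**Lemma 13 (strips)** *A network with conflicts has a subdivision with a realization in which all links have three elements and the tracks are exactly the subdivided admissible paths from $e$ to $f$. The number of nodes is linear in the number of sites, edges and conflicts.*

**Proof** Give each non-terminal site $v$ the joint $\{v^1,v^2\}$, consisting of two new nodes. Introduce a new node for each conflict. For an edge $uv$ between non-terminal sites, list the nodes $z_1,\dots,z_k$ of its conflicts, listing a conflict of the edge with itself twice. Form the sequence

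$$u^1,\ u^2,\ *,*,*,\ z_1,\ *,*,*,\ \dots,\ z_k,\ *,*,*,\ v^2,\ v^1,$$

where each star is a fresh node used nowhere else. Subdivide the edge so that the consecutive pairs of this sequence are the joints. The links are then the consecutive triples. Edges at the terminals are not subdivided.

Any four consecutive entries are distinct. Every new joint contains a fresh node, and a fresh node lies only in the two joints it forms with its neighbours. So all joints are different. Of the two outer entries of a link at least one is fresh, so they do not form a joint. Hence (R1) and (R2) hold, after adding unused nodes if $n<5$.

If a path contains both edges of a conflict, the node of that conflict appears at two places with a link of three stars between them. So the path is not a track. On an admissible path, each fresh node and each conflict node appears at most once, and thus lies in consecutive links. The nodes $v^1$ and $v^2$ also lie in consecutive links around the site $v$. So an admissible path from $e$ to $f$ gives a track. ∎

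### B.2 The network of a circuit

Take a circuit description of $Q$ of size $s$. Introduce a Boolean variable for each input and gate, and express the operation of the gates and acceptance by clauses. This gives variables $\xi_1,\dots,\xi_t$ and $k$ clauses with at most three literals each, where $t\le s$ and $k=O(s)$. The satisfying assignments are exactly the accepting computations.

The left side of the encoded inequality is linear in the binary digits:

$$a_0+\sum_ja_jq_j=\sum_{i=1}^t\xi_i\cdot h_i(q).$$

Here $h_i(q)$ is zero, or a signed power of two, or such a power times one $q_j$. On the unit cube, $|h_i(q)|\le2^s$. Define

$$\theta:=\frac14,\qquad p_{i,\xi}:=\frac14+\frac{1+\xi\cdot2^{-s}h_i(q)}{4t}\qquad(1\le i\le t,\ \xi\in\{0,1\}).$$

Then $\theta\le p_{i,\xi}\le\frac34$ for $q\in[0,1]^d$. The set of all vectors $(q,\theta,p)$ obtained in this way has an explicit description of size $O(s^2)$. Apply Lemma 12 to it. Build the gates of Section A.2 for the resulting addition system, taking a single blocked tie for each wire.

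Now add a *chain* with new sites $r_0,\dots,r_{t+k}$ and arcs $r_0\to e$ and $r_{t+k}\to f$, as follows.

- For each $i\le t$ and $\xi\in\{0,1\}$, add a site $v_{i,\xi}$ with arcs $r_{i-1}\to v_{i,\xi}\leftarrow r_i$.
- For each literal of the $j$-th clause, add a tie between $r_{t+j-1}$ and $r_{t+j}$. If the literal is falsified by $\xi_i=\xi$, put this tie in conflict with the arc $r_{i-1}\to v_{i,\xi}$.
- Join each $r_j$ by a blocked tie to a slot of $\theta$, and each $v_{i,\xi}$ by a blocked tie to a slot of $p_{i,\xi}$.

An admissible path from $e$ to $f$ uses no blocked tie, so it is a gate path or it runs along the chain. A path along the chain selects a value of each $\xi_i$ and a literal of each clause. It is admissible iff all selected literals are true. So the assignments selected by admissible paths are exactly the satisfying ones.

Realize this network by Lemma 13. This needs $O(s^2\log s)$ nodes. All links have three elements, so all vectors $\lambda_x$ have order three.

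Consider the height functions for which all gate paths have variation 1 and the slots of $y_1$ have height 1. As in Section A.2, they correspond bijectively to the solutions of the addition system, and hence to the points $q\in[0,1]^d$. The arcs of the chain impose no restriction, since $\theta\le\frac12$ and $\theta\le p_{i,\xi}$.

Write $\lambda^q$ for the vector $\lambda_x$ corresponding to $q$. Its components with $|T|\le3$ are computable in polynomial time. A path along the chain that selects $\xi_1,\dots,\xi_t$ has variation

$$2\Bigl(\frac12-\theta\Bigr)+2\sum_{i=1}^t(p_{i,\xi_i}-\theta)=1+\frac{2^{-s}}{2t}\Bigl(a_0+\sum_ja_jq_j\Bigr).$$

By Lemma 4, $\lambda^q\in\mathsf P_N$ iff $q$ satisfies all accepted inequalities, that is, iff $q\in Q$. By the same lemma, these vectors form a face of $\mathsf P'_N$. Reading the components at slots of $q_1,\dots,q_d$ maps this face bijectively onto $Q$. In particular, $\lambda^q$ is a vertex of $\mathsf P'_N$ iff $q$ is a vertex of $Q$.

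### B.3 The converse

For $n\ge5$, the vectors of order three in $\mathsf P_N$ form a polytope in at most $n^3$ free components. It is described by the inequalities $\lambda[G]\ge1$, with the other components replaced by constants. A circuit of polynomial size recognizes these inequalities by guessing a junction tree.

Any non-empty face of this polytope is obtained by adding the reverses of at most $n^3$ of the inequalities. The empty face is obtained by adding $-1\ge0$. These further inequalities can be built into the circuit. ∎
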